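# Index Policies for Patrolling a Complete Graph from Any Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ patrollers who guard the $n$ nodes of a complete graph against attacks of bounded random duration. Lin, Atkinson, Chung, and Glazebrook (2013) proposed an index heuristic for this problem. They proved it optimal for one patroller and two nodes, and showed that in suitably replicated instances some policy that eventually follows the indices attains the Lagrangian bound. We determine the worst-case performance of the heuristic exactly. For all $n$ and $m$, from every initial state and with any tie-breaking, it averts at least $1-1/e$ of the cost that an optimal policy averts, and it is optimal when $n\le m+1$. The constant $1-1/e$ is best possible for every $m$, even with the most favorable initial state. We then give a randomized threshold version of the heuristic, which may leave patrollers idle. From every initial state it attains the Lagrangian bound in suitably replicated instances. With rounded thresholds, it averts at least $1-(4+\ln m)/m$ of the optimal amount in every instance. The guarantee for the index heuristic also extends to mixtures of index patterns against a strategic attacker.

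*Subject classifications:* search/surveillance; dynamic programming/optimal control; games.

## 1. Introduction

A security team with more camera feeds than screens must keep deciding which feeds to watch. An index rule is an attractive answer. Each location receives a score that depends on how long it has been neglected, and the team inspects the locations with the highest scores. Such a rule needs no timetable and can resume after any interruption, provided that it performs well from whatever state the interruption leaves behind.

Lin et al. (2013) derived an index of the kind introduced by Whittle (1988) for a patrol problem with random attack times, and proved two optimality results on complete graphs. Their Theorem 2 states that the index heuristic is optimal for one patroller and two nodes. Their Theorem 3 copies every node, and the patroller, a suitable number of times. It states that the Lagrangian bound is then attained by some policy that follows the indices after an initial phase, and their Corollary 1 deduces asymptotic optimality. These results leave open what the heuristic achieves in a general instance, or without that initial phase.

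General restless bandit theory does not settle the question. The asymptotic results of Weber and Weiss (1990) and Gast et al. (2020) assume a global attractor. Hong et al. (2024) avoid this assumption with other policies, but require aperiodicity, and a node visited at fixed intervals is periodic. Guha et al. (2010) obtained factor-2 guarantees for related bandits, using a global multiplier or a modified Whittle index. Tripathi and Modiano (2019) proved optimality of the Whittle index for two sources in an age-of-information model.

On a complete graph, the patrol problem is a *recharging bandit* with concave rewards. For one play per period, Kleinberg and Immorlica (2018) showed that the myopic rule earns half the optimum, and they gave an approximation scheme. The exact problem is NP-hard (Kleinberg and Mishra 2026). With $m$ plays, and without concavity, Simchi-Levi et al. (2021) and Papadigenopoulos et al. (2022) earn a fraction $1-O(1/\sqrt m)$ by rounding a relaxation and assigning phases to the arms. The result closest to our first theorem is that of Basu et al. (2019) on *blocking bandits* with one play. They proved that the greedy rule earns $1-1/e$ of the optimum, and gave an example with ratio near $3/4$. Their rule is essentially the index heuristic for one patroller and deterministic integer attack times. Their analysis relies on a fixed priority order, which is lost when attack times are random.

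In this paper, we obtain three results for complete graphs.

1. The index heuristic earns at least $1-1/e$ of the Lagrangian bound in every instance, from every initial state. It attains the bound when $n\le m+1$, which contains Theorem 2 of Lin et al.
2. For every $m$, the constant $1-1/e$ cannot be raised. Replication does not raise it either, so the initial phase in their Theorem 3 cannot be dropped.
3. A threshold rule with random tie-breaking needs no initial phase. In suitably replicated instances it reaches an optimal index pattern, with probability one, from every state. Without replication, its relative loss can be made $O((\log m)/m)$, uniformly over instances.

To our knowledge, the first two results give the first exact worst-case ratio for the Whittle index policy in this model. They concern that policy; other algorithms, including the approximation scheme above, have better ratios.

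Section 2 describes the model. Section 3 treats random attackers, and §4 treats strategic attackers. Section 5 concludes, and the appendix contains the longer proofs.

## 2. A Patrol Model

The graph is complete, with $n$ nodes and $m\le n$ patrollers. In each period $t=1,2,\ldots$, the patrollers visit a set of at most $m$ nodes. A patroller may stand idle. This option does not change the optimal value, because an extra visit never hurts.

Attacks arrive at node $i$ in a Poisson process with rate $\lambda_i\ge0$. Each lasts for an independent time distributed as $X_i$, and costs $c_i\ge 0$ if it is completed. A visit detects all attacks in progress at the node. We assume that every $X_i$ is at most an integer $B$.

The state $s_i(t)$ is the number of periods since node $i$ was last visited. Thus $s_i(t+1)=1$ if node $i$ is visited in period $t$, and $s_i(t+1)=s_i(t)+1$ otherwise. The initial states are arbitrary positive integers. A visit in state $k$ averts the expected cost

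$$R_i(k)=c_i\lambda_i\int_0^kP(X_i>x)\,dx,$$

which we call its *reward*. The reward rate $G^\pi$ of a policy $\pi$ is the lower limit of its expected average reward, and $G^{\rm OPT}=\sup_\pi G^\pi$. The long-run cost rate of $\pi$ is $\sum_ic_i\lambda_i-G^\pi$.

The *$Q$-fold amplification* of a one-patroller instance has $Q$ patrollers and $Q$ copies of each node. Copies of the same node are numbered consecutively.

## 3. Patrol Against Random Attackers

### 3.1. Indices and the Lagrangian Bound

The index of Lin et al. (2013, Equation (12)) can be written as

$$W_i(k)=R_i(k)-k\,[R_i(k+1)-R_i(k)].$$

It is nondecreasing in $k$, and equals $c_i\lambda_iE[X_i]$ for $k\ge B$. The *index heuristic* (IH) visits $m$ nodes of highest index in every period, breaking ties arbitrarily.

In terms of rewards, the Lagrangian bound is

$$G^{\rm TR}=\min_{w\ge0}\Big\{mw+\sum_i\max_{k\in\{1,2,\ldots,\infty\}}\frac{R_i(k)-w}{k}\Big\},\tag{1}$$

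where $k=\infty$ contributes $0$. If $h_i$ denotes the $i$th maximum, a visit in state $s$ earns at most $w+sh_i$. Summing over visits gives $G^{\rm OPT}\le G^{\rm TR}$.

For a *level* $w\ge0$, define

$$K_i(w)=\min\{k\ge1:W_i(k)>w\},\qquad D(w)=\sum_i\frac1{K_i(w)},\qquad \Gamma(x)=\int_0^\infty\min\{x,D(w)\}\,dw,$$

with $\min\emptyset=\infty$. The function $D$ is a nonincreasing, right-continuous step function that eventually vanishes. The function $\Gamma$ is nondecreasing and concave, with $\Gamma(0)=0$.

The *density* of a vector $\mathbf k\in\{1,\ldots,B,\infty\}^n$ is $\rho(\mathbf k)=\sum_i1/k_i$. We call $\mathbf k$ *consistent with $w$* if, for every $i$, we have $k_i\le K_i(w)$, and $k_i\ge K_i(v)$ for all $0\le v<w$.

**Lemma 1.** *The following identities hold.*

(a) $R_i(k)=\int_0^\infty\min\{1,k/K_i(w)\}\,dw$.

(b) $G^{\rm TR}=\Gamma(m)$.

(c) *If $\mathbf k$ is consistent with some level, then* $\sum_iR_i(k_i)/k_i=\Gamma(\rho(\mathbf k))$.

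The proof is in §A.1. The lemma splits the problem into levels, in the spirit of the conservation laws of Niño-Mora (2001). At level $w$, node $i$ behaves like a node with deterministic attack time $K_i(w)$ and maximum reward $1$.

### 3.2. A Guarantee for the Index Heuristic

Call node $i$ *due at level $w$* if $s_i\ge K_i(w)$, or equivalently $W_i(s_i)>w$. The IH never visits a node that is not due while it passes over one that is. This holds at all levels simultaneously, and it yields the following bound.

**Theorem 1.** *On a complete graph, for every initial state, tie-breaking rule, and horizon $T$, the total reward of the IH in periods $1,\ldots,T$ is at least*

$$T\int_0^\infty m\big(1-e^{-D(w)/m}\big)\,dw-\sum_ic_i\lambda_iE[X_i].\tag{2}$$

*Consequently, $G^{\rm IH}\ge(1-1/e)\,G^{\rm TR}$. If $n\le m+1$, then $G^{\rm IH}=G^{\rm OPT}=G^{\rm TR}$.*

The proof is in §A.2. It replaces a fixed priority order by a maximal inequality over time. The look-ahead heuristics IRH($d$) and IPH($d$) of Lin et al. select the best of several patterns, one of which is the IH pattern. On complete graphs they therefore inherit the long-run guarantee.

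Exact optimality can fail as soon as $n=m+2$.

**Example.** Take $m=1$, unit costs, attack times $(3,2,1)$, and rates $(4,5,1)$. The indices of nodes 1 and 2 jump from $0$ to $12$ and $10$ in states 3 and 2, respectively. Node 3 always has index $1$. After a long neglect, the IH repeats the pattern 1-2-3 and earns $23/3$. The pattern 1-2 earns $9$. For general $m$, add $m-1$ nodes with attack time $1$ and rate $100$. □

### 3.3. The Guarantee Is Sharp

In the example, node 2 falls due together with node 1, waits one period, and remains locked behind it. The same mechanism can gather many nodes into a convoy, and the patrollers have nothing useful to do between its passages.

**Theorem 2.** *For every $m\ge1$ and $\varepsilon>0$, there is an instance on a complete graph, with $m$ patrollers, unit costs, and deterministic integer attack times, such that:*

(i) *some policy detects at least a fraction $1-\varepsilon$ of all attacks;*

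(ii) *from every initial state and with any tie-breaking, the IH detects at most a fraction $1-1/e+\varepsilon$ in the long run.*

*For the instance with $m=1$, both statements also hold in every $Q$-fold amplification, provided that copies of a node start in the same state.*

The proof is in §A.3. Together, Theorems 1 and 2 show that $\inf G^{\rm IH}/G^{\rm OPT}=1-1/e$ for each $m$. Theorem 2 also shows that the ratio of *cost* rates is unbounded. Its last assertion covers the default start of Lin et al., in which all nodes have long been neglected.

### 3.4. A Threshold Heuristic

The convoy persists because a collision is always resolved in the same way. We now resolve collisions at random.

Fix thresholds $\mathbf k$ with $\rho(\mathbf k)\le m$, and call node $i$ *due* if $s_i\ge k_i$. The *threshold heuristic* (TH) acts as follows.

- If at most $m$ nodes are due, it visits exactly those nodes.
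- Otherwise, it visits all nodes with $k_i=1$, and assigns the remaining patrollers to a uniformly random subset of the other due nodes.

The rule uses only the current state. It has no clock and assigns no phases.

To choose the thresholds, we build a *chain* of vectors, starting from $(\infty,\ldots,\infty)$. List the pairs $(i,v)$ for which $v$ is a positive value of $W_i$, in decreasing order of $v$, with ties in increasing order of $i$. For each pair in turn, lower $k_i$ to $\min\{k:W_i(k)\ge v\}$. The resulting vector is consistent with $v$, and the step raises the density by an amount in $(0,1]$. The final vector is $(K_i(0))_i$.

Let $n_j$ be the number of entries of $\mathbf k$ equal to $j$, and set

$$\nu(\mathbf k)=\sum_{j=1}^B\lceil n_j/j\rceil.$$

Let $\mathbf k^*$ be the last vector of the chain with $\nu\le m$.

**Theorem 3.** *On a complete graph, the following statements hold from every initial state.*

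(i) *With thresholds $\mathbf k^*$, there is almost surely a finite time after which the TH visits each node with $k_i^*<\infty$ exactly every $k_i^*$ periods, and no unvisited node has a higher index than a visited node. Moreover,*

$$G^{\rm TH}\ge\Big(1-\frac{B-1}{m}\Big)G^{\rm TR}.$$

(ii) *For every one-patroller instance there is an integer $Q_0$ with the following property. In each $Q$-fold amplification with $Q$ a multiple of $Q_0$, the thresholds $\mathbf k^*$ give $G^{\rm TH}=G^{\rm OPT}=G^{\rm TR}$.*

(iii) *In every instance, whatever $n$ and $B$, rounding a vector of the chain gives thresholds for which*

$$G^{\rm TH}\ge\Big(1-\frac{4+\ln m}{m}\Big)G^{\rm TR}.$$

The proof is in §A.4. Parts (i) and (ii) give the conclusion of Theorem 3 of Lin et al. for a single stationary rule and every initial state, with a random settling time in place of their fixed one. Parts (i) and (iii) add explicit rates to their Corollary 1 and need no replication.

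The rounding in (iii) follows the ideas of Bar-Noy and Ladner (2003), who obtained a logarithmic overhead for windows scheduling. What we add is that a memoryless rule finds such a schedule from any state. The settling argument resembles those for decentralized constraint satisfaction (Duffy et al. 2013).

That argument gives only an exponential bound on the time to settle exactly. Most of the benefit, however, arrives on a time scale that does not depend on $n$ or $m$. Let the *backlog* $b_t$ be the number of due nodes that are not visited in period $t$.

**Theorem 4.** *For any thresholds $\mathbf k\in\{1,\ldots,B,\infty\}^n$ with $\rho(\mathbf k)\le m$, any initial state, and any $T$, the TH satisfies*

$$\bar b:=\frac1T\sum_{t=1}^TE[b_t]\le\frac{B^6}{2}+B^2n\sqrt{\frac{\ln B}{T}}.$$

*Its expected average reward in these $T$ periods is at least*

$$\Big(1-\frac BT\Big)\sum_i\frac{R_i(k_i)}{k_i}-\bar b\,\max_ic_i\lambda_i.$$

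The proof, in §A.5, uses an entropy function. For the amplifications of a fixed instance with thresholds $\mathbf k^*$, the average reward per patroller falls short of $G^{\rm TR}/m$ by at most $O(1/m+1/\sqrt T)$, from every initial state.

## 4. Patrol Against Strategic Attackers

A strategic attacker chooses the node to attack. Let $q_i(\pi)$ be the long-run probability that policy $\pi$ detects an attack at node $i$. Formally, it is the reward rate at node $i$ when $c_i\lambda_i=1$. The patrollers seek to minimize $\max_ic_i(1-q_i(\pi))$.

Fix an initial state and break ties by node number. Let $\mathcal S$ be the set of periodic patterns that the IH produces as the weights $c_i\lambda_i$ vary. This set is finite, because states above $B$ can be identified with $B$.

**Corollary 1.** *On a complete graph, let $\alpha=1$ if $n\le m+1$, and $\alpha=1-1/e$ otherwise. For every policy $\pi$, some mixture of patterns in $\mathcal S$ has detection probability at least $\alpha q_i(\pi)$ at every node $i$.*

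*Proof.* Let $y$ be a probability vector on the nodes. Theorem 1, with $c_i\lambda_i=y_i$, gives $\xi\in\mathcal S$ such that $\sum_iy_i[q_i(\xi)-\alpha q_i(\pi)]\ge0$. Apply the minimax theorem to the finite matrix with entries $q_i(\xi)-\alpha q_i(\pi)$. □

This conversion of approximate best responses into a mixed strategy is standard; see Hellerstein et al. (2019). With equal costs, index patterns secure at least $1-1/e$ of the optimal detection probability. When $n\le m+1$, a mixture of them is optimal for arbitrary costs and bounded attack times. The corollary concerns all of $\mathcal S$, rather than the shorter list generated by the algorithm of Lin et al.

## 5. Conclusions

On complete graphs, the index heuristic has worst-case ratio exactly $1-1/e$ for every number of patrollers. A threshold rule with random tie-breaking is asymptotically optimal from every initial state as the number of patrollers grows.

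Three questions remain. We do not know whether the dependence on $B$ in Theorem 4 can be removed. We do not know whether a fixed amount of look-ahead improves the constant $1-1/e$. Finally, our proofs use completeness of the graph throughout, and give no guarantee on sparse graphs.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Drop the subscript $i$. Let $r(k)=R(k)-R(k-1)$, which is nonincreasing and vanishes for $k>B$. With $W(0)=0$, we have $W(d)-W(d-1)=d\,[r(d)-r(d+1)]$. Also, $K(w)=d$ exactly when $W(d-1)\le w<W(d)$. Hence

$$\int_0^\infty\min\{1,k/K(w)\}\,dw=\sum_{d\ge1}[r(d)-r(d+1)]\min\{d,k\}=\sum_{j=1}^kr(j)=R(k),$$

which proves (a). It follows that

$$\frac{R(k)}k=\int_0^\infty\min\Big\{\frac1k,\frac1{K(v)}\Big\}\,dv.\tag{3}$$

Therefore $(R(k)-w)/k\le\int_w^\infty dv/K(v)$, with equality at $k=K(w)$. The expression minimized in (1) is thus $mw+\int_w^\infty D(v)\,dv$. It is at least $\Gamma(m)$, with equality at the smallest $w$ for which $D(w)\le m$. This proves (b).

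For (c), let $\mathbf k$ be consistent with $w$, and sum (3) over the nodes. For $v<w$, the summed integrand is $\rho(\mathbf k)$, which is at most $D(v)$. For $v\ge w$, it is $D(v)$, which is at most $\rho(\mathbf k)$. □

### A.2. Proof of Theorem 1

Fix a trajectory of the IH and a level $w$. Write $K_i=K_i(w)$ and $D=D(w)$, and define

$$Z(t)=\sum_{i\text{ visited in period }t}\min\{1,s_i(t)/K_i\}.$$

By Lemma 1(a), the reward in period $t$ is the integral of $Z(t)$ over $w$.

Call a period *slack* if fewer than $m$ nodes are due at level $w$. In a slack period, all due nodes are visited. In any other period, only due nodes are visited, and $Z(t)=m$. Let $I$ be the set of slack periods in $[1,T]$, and define

$$M(t)=\max_{k\ge1}\frac{|I\cap[t,t+k-1]|}{k}.$$

Then $0\le M\le1$, and $M=1$ on $I$. Sums over $t$ below run from $1$ to $T$.

*Step 1: a maximal inequality.* We use the one-sided inequality of Hardy and Littlewood (1930), whose proof is short. Fix $y>0$. Repeatedly take the first uncovered $t\in[1,T]$ with $M(t)>y$, and cover it by an interval starting at $t$ in which the proportion of $I$ exceeds $y$. These intervals are disjoint, and their total length is at most $|I|/y$. Hence at most $\min\{T,|I|/y\}$ periods have $M(t)>y$. Integrate over $y\in(0,1)$, splitting at $e^{-D/m}$, to obtain

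$$\sum_tM(t)\le Te^{-D/m}+\frac Dm|I|.\tag{4}$$

*Step 2: covering the slack periods.* Consider a node with $K_i<\infty$, and a period $t\in I$ with $t\ge K_i$. The node is either visited in period $t$ or not due. In both cases it has a visit in $[t-K_i+1,t]$. Charge $t$ to the earliest such visit.

Consider a visit in period $u$ and state $s$. The periods charged to it lie in $[u,u+K_i-1]$. They are also at least $u-s+K_i$. Indeed, either the previous visit was in period $u-s$, or there was none, in which case $s\ge u$.

If $s\ge K_i$, the visit receives at most $K_iM(u)$ charges. If $s<K_i$, it receives at most $s$ charges. In that case the node was not due, so $u\in I$ and $M(u)=1$. Thus

$$|I|\le K_i+\sum_{\text{visits }u\le T}\min\{s_i(u),K_i\}\,M(u).$$

Divide by $K_i$ and sum over the $n(w)$ nodes with $K_i<\infty$:

$$D|I|\le n(w)+\sum_tZ(t)M(t).\tag{5}$$

*Step 3: combining the bounds.* In every period, $Z(t)=m$ or $M(t)=1$. By (4) and (5),

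$$\sum_t(m-Z(t))=m\sum_tM(t)-\sum_tZ(t)M(t)\le mTe^{-D/m}+n(w).$$

Integrating the resulting lower bound on $\sum_tZ(t)$ gives (2), because $\int_0^\infty n(w)\,dw=\sum_iW_i(B)=\sum_ic_i\lambda_iE[X_i]$. The ratio follows from Lemma 1(b) and the inequality $1-e^{-x}\ge(1-1/e)\min\{1,x\}$ for $x\ge0$.

*Step 4: the case $n\le m+1$.* If at least $m$ nodes have $K_i=1$, no period is slack, and $Z(t)=m$ always.

Otherwise, in each period $t\ge2$, one of the $m$ nodes just visited is not due. At most $n-1\le m$ nodes are then due, and all are visited. Every node with $K_i<\infty$ eventually has all its gaps at most $K_i$, so it contributes to $Z$ at rate $1/K_i$. The long-run average of $Z$ is therefore $D$.

In both cases the average is at least $\min\{m,D\}$. Fatou's lemma gives $G^{\rm IH}\ge\Gamma(m)=G^{\rm TR}$. □

### A.3. Proof of Theorem 2

*The instance.* Fix $\theta\in(0,1-1/e)$ and $\delta\in(0,1)$, and let $\mu=-\ln(1-\theta)<1$. Choose distinct primes $p_1,\ldots,p_m$, all at least $p$; we will let $p\to\infty$. Set $P=p_1\cdots p_m$ and $J=\lfloor\theta P\rfloor$. Let $a_j$ be the number of these primes that divide $j$, so that $a_j\le m-1$ for $0<j<P$.

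There are three kinds of nodes:

- $m$ *pacemakers*, with attack times $p_1,\ldots,p_m$;
- for each $j=1,\ldots,J$, a group of $m-a_j$ *followers* with attack time $P-j$;
- $m$ *decoys*, with attack time $1$ and rate $\delta$.

Pacemakers and followers are the *main* nodes. Give them distinct weights $\omega_i\in[1,1+\delta]$, decreasing in the order listed. A main node with attack time $d_i$ has rate $\omega_i/d_i$. Its index is $0$ in states below $d_i$ and $\omega_i$ from state $d_i$ on, when we call it due. A decoy always has index $\delta$. The IH therefore visits due main nodes in a fixed priority order, and sends any spare patrollers to decoys.

Let $D_0=\sum_{\rm main}1/d_i$. Since $\sum_{j\le J}a_j\le mJ/p$, we have $D_0\to m\mu$ as $p\to\infty$. The total attack rate is at least $D_0$.

*Behavior of the IH.* A pacemaker is visited exactly when it is due, so its visits are periodic after the first. By the Chinese remainder theorem, we may shift time so that, eventually, all pacemakers are visited in the periods congruent to $0$ modulo $P$. Exactly $a_j$ of them are then visited in the periods congruent to $j$.

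We claim that each follower of group $j$ is eventually visited exactly in the periods congruent to $j$. Use induction on the priority order. From some time on, the nodes of higher priority occupy all $m$ patrollers at residues $0,\ldots,j-1$, and at most $m-1$ patrollers at the other residues. Suppose the follower is visited at residue $r\in[j,P-1]$. It falls due $P-j$ periods later, at residue $r-j$, and is next visited at residue $\max\{r-j,j\}$. Iteration reaches the fixed point $j$, which proves the claim.

Each follower is thus visited once every $P$ periods, and

$$G^{\rm IH}\le(1+\delta)(m/p+m\theta)+m\delta.$$

As $p\to\infty$, the fraction detected is asymptotically at most $((1+\delta)\theta+\delta)/\mu$.

*A good policy.* Choose $\gamma>0$ with $(1+\gamma)\mu<1$. Partition the main nodes into classes. Each pacemaker forms its own class, and the attack times within a class of followers differ by a factor at most $1+\gamma$. We need at most $g$ classes, with $g$ independent of $p$. Fix an integer $F$ such that $g+F(1+\gamma)m\mu<mF$.

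Divide time into frames of $F$ periods, each with $mF$ visit slots. A class with $N$ nodes and smallest attack time $d$ receives $\lceil N/\lfloor d/F\rfloor\rceil$ slots, at the same positions in every frame. It uses them in round-robin order. Any $F\lfloor d/F\rfloor\le d$ consecutive periods contain at least $N$ of these slots, so every attack on the class is detected.

The number of slots needed per frame is at most $g+(1+o(1))F(1+\gamma)D_0$, which is below $mF$ for large $p$. This policy misses only attacks on decoys, whose share is asymptotically at most $\delta/\mu$.

Taking $\theta$ close to $1-1/e$, then $\delta$ small, and then $p$ large proves (i) and (ii).

*Amplification.* When $m=1$, the node of highest index is always unique. If the copies of each node start in the same state, the IH in the amplification visits all $Q$ copies of that node. The copies stay in step, and the fraction detected is unchanged. Running $Q$ copies of the good policy gives (i). □

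### A.4. Proof of Theorem 3

Call $\mathbf k$ *packable* if there are integers $\phi_i$ such that, for every $t$, at most $m$ nodes with $k_i<\infty$ satisfy $t\equiv\phi_i\pmod{k_i}$. A packable vector has density at most $m$.

Under the TH, the *position* of a node with $k_i<\infty$ is $x_i=\max\{k_i-s_i,0\}$, the time until it is due. In each period, a backlogged node stays at position $0$. Every other node moves from $x_i$ to $x_i-1$ modulo $k_i$.

**Lemma 2.** *If $\mathbf k$ is packable, then from every initial state the backlog is almost surely zero from some time on, and $G^{\rm TH}=\sum_iR_i(k_i)/k_i$.*

*Proof.* Ignore nodes with $k_i=\infty$. Call period $t$ *good* if every due node with $t\equiv\phi_i\pmod{k_i}$ is visited. There are at most $m$ such nodes, and they include all nodes with $k_i=1$. Each period is therefore good with conditional probability at least $2^{-n}$.

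Let $e_i(t)\in\{0,\ldots,k_i-1\}$ be the residue of $\phi_i-t-x_i(t)$ modulo $k_i$. It changes only when node $i$ is backlogged, and then it falls by one modulo $k_i$. In a good period, a backlogged node has $e_i\ne0$, so $e_i$ falls by one as an integer. Hence a run of good periods contains fewer than $nB$ periods with positive backlog.

A run of $nB\cdot B!$ good periods therefore contains $B!$ consecutive periods without backlog. After those periods, all positions have returned to their earlier values, so no backlog ever occurs again. Such a run occurs almost surely. From then on, node $i$ is visited exactly every $k_i$ periods, and bounded convergence gives the reward rate. □

*Part (i).* The vector $\mathbf k^*$ is packable: spread the $n_j$ nodes with threshold $j$ evenly over the residues modulo $j$. Lemmas 1(c) and 2 give the eventual periodicity and $G^{\rm TH}=\Gamma(\rho(\mathbf k^*))$.

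Let $\mathbf k^*$ be consistent with $w$. Due nodes have index at least $w$, and the other nodes have index at most $w$. This proves the statement about indices.

If $\mathbf k^*$ is the final vector of the chain, then $G^{\rm TH}=\Gamma(D(0))\ge\Gamma(m)$. Otherwise $\nu(\mathbf k^*)=m$, because a step of the chain raises $\nu$ by at most one. Then $m-(B-1)\le\rho(\mathbf k^*)\le m$, and the bound follows from $\Gamma(x)\ge(x/m)\Gamma(m)$ for $0\le x\le m$.

*Part (ii).* Each step in the chain of the base instance becomes $Q$ consecutive steps in the amplification, one for each copy.

Suppose the final base vector has density at most $1$, and take $Q_0=B!$. The final amplified vector has $\nu=\rho\le Q$, so it is $\mathbf k^*$, and it attains the bound.

Otherwise, some base step raises the density from $\rho_0\le1$ to $\rho_1>1$. The number $\beta=(1-\rho_0)/(\rho_1-\rho_0)\in[0,1)$ is rational. Choose $Q_0$ so that $Q_0$ and $\beta Q_0$ are multiples of $B!$. After $\beta Q$ of the corresponding $Q$ steps, each $n_j$ is divisible by $j$, and $\nu=\rho=Q$. All later vectors have $\nu\ge\rho>Q$. This vector is therefore $\mathbf k^*$, and $G^{\rm TH}=\Gamma(Q)=G^{\rm TR}$.

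*Part (iii).* We may assume $m>4+\ln m$. Let $\mathbf k$ be the last vector of the chain with density at most $m-\ln m-3$. Either it is the final vector, or its density exceeds $m-\ln m-4$. As in (i),

$$\sum_i\frac{R_i(k_i)}{k_i}\ge\Big(1-\frac{4+\ln m}m\Big)G^{\rm TR}.$$

By (3), $R_i(k)/k$ is nonincreasing in $k$. By Lemma 2, it remains to find a packable $\mathbf k'\le\mathbf k$.

Call a positive integer *allowed* if it is below $2m$, or has the form $2^aq$ with $a\ge1$ and $m\le q<2m$. Round each finite $k_i$ down to an allowed integer. This multiplies the density by at most $1+1/m$, so it adds at most $1$.

Regard each such node as a *job* with its rounded period. A job of period $p$ is to be served exactly every $p$ periods, and has density $1/p$. We can merge $h$ jobs of period $hp$ into one job of period $p$, whose visits they take in turn. We can also *demote* a job to a smaller period. Under both operations, each node is visited at equal intervals of length at most $k_i$. Merging preserves the total density.

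Process the allowed periods $p\ge2$ in decreasing order.

- If $p\ge2m$, then $p/2$ is allowed. Merge the jobs of period $p$ in pairs, and demote a leftover job to the next smaller allowed period. The increases in density telescope, and total at most $1/(2m-1)\le1$.
- If $p<2m$, merge the jobs of period $p$, in groups of $p$, into jobs of period $1$. Demote the at most $p-1$ leftover jobs to period $p-1$. This adds at most $1/p$ to the density, and these increases total at most $\ln(2m)$.

At the end all jobs have period $1$. Their number equals their density, which is at most $\rho(\mathbf k)+2+\ln(2m)\le m$. Assigning a patroller to each job gives a packable $\mathbf k'$. □

### A.5. Proof of Theorem 4

To bound the backlog, remove the nodes with $k_i=\infty$, and remove the nodes with $k_i=1$ together with their patrollers. Reuse $n$ and $m$ for what remains. The density is still at most $m$, so $n\le Bm$. If $n\le m$, there is never a backlog. We may thus assume $n>m\ge1$ and $B\ge2$. Set $L=B(B-1)/2$.

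*Step 1: backlogs clear quickly.* Fix a trajectory. Among the $n_k$ nodes with threshold $k$, let $u_k(t)$ be the number visited in period $t$, and let $b_{k,t}$ be the number backlogged. For $t\ge k$, each such node is either visited exactly once in $[t-k+1,t]$ or backlogged in period $t$, but not both. Hence

$$\sum_{j=0}^{k-1}u_k(t-j)+b_{k,t}=n_k.\tag{6}$$

Let $U_2,\ldots,U_B$ be independent auxiliary variables, with $U_k$ uniform on $\{0,\ldots,k-1\}$, and let $U=\sum_kU_k\le L$. For $t>L$, averaging (6) over these variables gives

$$E_U\Big[\sum_ku_k(t-U)\Big]=\sum_k\frac{n_k}k-\sum_k\frac1kE_U\big[b_{k,\,t-U+U_k}\big].$$

If $b_t>0$, the right side is below $m$, because $U=0$ has positive probability. Some period in $[t-L,t]$ then has fewer than $m$ visits, and hence no backlog. Thus any $L+1$ consecutive periods include one without backlog.

Suppose $T>L$. Each maximal run of positive backlogs in $[1,T]$ has length at most $L$ and is adjacent to a zero in $[1,T]$. Write each backlog in the run as a sum of at most $L$ increments from that zero. The Cauchy–Schwarz inequality gives

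$$\sum_{t=1}^Tb_t^2\le L^2\sum_{t=1}^{T-1}(b_{t+1}-b_t)^2.\tag{7}$$

*Step 2: an entropy inequality.* Let $N_{k,x}$ count the nodes with threshold $k$ at position $x$. Define $\Phi_t=\sum_{k,x}\ln(N_{k,x}!)$ at the start of period $t$. The quantity $\sum_k\ln(n_k!)-\Phi_t$ is a sum of logarithms of multinomial coefficients, so it lies in $[0,n\ln B]$.

A period with backlog $b=b_t$ can be carried out in two stages. First, move $b$ nodes from position $0$ to position $1$, one at a time, each chosen uniformly among the nodes still at position $0$. Second, lower every position by one, modulo the node's threshold. The second stage leaves $\Phi$ unchanged.

Let $y$ nodes be at position $1$ initially. Before the $j$th move, there are $m+b-j+1$ nodes at position $0$ and $y+j-1$ at position $1$. The move selects threshold $k$ with probability $N_{k,0}/(m+b-j+1)$, and then changes $\Phi$ by $\ln((N_{k,1}+1)/N_{k,0})$. By Jensen's inequality, its expected change is at most

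$$\ln\frac{y+j+B}{m+b-j+1}.$$

Define $h(b)=\sum_{j=1}^b1/(m+j)$. Summing over the moves and reversing the order of the denominators gives

$$E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le\sum_{j=1}^b\ln\frac{y+j+B}{m+j}\le(y+B-m)\,h(b).$$

The next backlog is $b_{t+1}=\max\{y+b-m,0\}$, which is determined by the current state. In particular, $y-m\le b_{t+1}-b_t$, so

$$E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le(b_{t+1}-b_t+B)\,h(b_t).\tag{8}$$

*Step 3: summation.* Extend $h$ linearly between the integers of $[0,n-m]$, and let $H(x)=\int_0^xh$. On this interval, $h$ has slope at least $1/n$, and $h(x)\le x/m$. Also $h\le\ln(n/m)\le\ln B$, so $0\le H\le n\ln B$. The bound on the slope gives

$$(b_{t+1}-b_t)h(b_t)\le H(b_{t+1})-H(b_t)-\frac{(b_{t+1}-b_t)^2}{2n}.$$

Substitute this in (8) and sum over $t<T$. Each of $\Phi$ and $H$ varies by at most $n\ln B$. Using $n/m\le B$, we obtain

$$\sum_{t=1}^{T-1}E[(b_{t+1}-b_t)^2]\le4n^2\ln B+2B^2T\bar b.$$

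By (7) and Jensen's inequality, $\bar b^{\,2}\le L^2(4n^2\ln B/T+2B^2\bar b)$. Therefore

$$\bar b\le2B^2L^2+2Ln\sqrt{\ln B/T}.$$

Since $L\le B^2/2$, this proves the backlog bound for $T>L$. For $T\le L$, the claimed bound exceeds $n$ and is trivial.

Finally, return to the full instance. Suppose a node with $k_i<\infty$ is backlogged in $\beta_i$ of the first $T$ periods. Each other period in $[k_i,T]$ lies between $0$ and $k_i-1$ periods after a visit. The node thus receives at least $(T-k_i+1-\beta_i)/k_i$ visits, each worth at least $R_i(k_i)$. Summing over the nodes and using $R_i(k_i)/k_i\le c_i\lambda_i$ gives the reward bound. □
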